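# Counting the Coefficients That an Entropy-Regularized Barycenter Can Encode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barycentric coding represents a probability measure by the coefficients that make it a barycenter of $m$ reference measures. We ask how large $m$ can be when the barycenter is taken with respect to the entropy-regularized Wasserstein-2 cost. For references in a ball of radius $R$ in $\mathbb R^d$, the answer is governed by $\kappa=R^2/\epsilon$. On the line we find it exactly. Let $K$ be the least integer with $1+\frac12+\dots+\frac1K\ge\kappa$. Then a barycenter has at most $K$ atoms and determines at most $2K$ positive coefficients, and the Gram matrix used to recover coefficients can have a simple kernel only if $m\le K+1$. All three bounds are attained. For $d\ge2$ and $\kappa>2$ there is no limit on $m$, and the largest dimension of the support of a barycenter is exactly $s=\min\{d-1,\lceil\kappa\rceil-2\}$. Unless $\kappa\in\{2,\dots,d\}$, the best possible spectral gap of the Gram matrix is then $\exp(-\Theta(m^{1/s}))$. For the Sinkhorn divergence it is $\exp(-\Theta(m^{1/d}))$ at every regularization level.

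## 1 INTRODUCTION

A dictionary of reference measures turns a probability measure into a vector of features: one looks for coefficients under which the measure is a barycenter of the references. This is called the analysis problem, and it has been used in graphics, dictionary learning and classification (Bonneel et al., 2016; Schmitz et al., 2018; Werenski et al., 2022).

Mallery, Murphy and Aeron (2025) developed the entropy-regularized version. They showed that the coefficients of a barycenter lie in the kernel of a Gram matrix of entropic maps, and that they can be estimated from samples at a rate independent of the dimension. Their guarantee assumes that the kernel is one-dimensional, and its constant is inversely proportional to the spectral gap. They observed that the assumption fails for three Gaussians on the line.

Such a failure might be blamed on the dictionary. We ask whether a better dictionary can always repair it:

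> *At a given level of regularization, how many coefficients can a barycenter encode, if the references may be chosen freely?*

The regularization blurs at scale $\sqrt\epsilon$, so on an interval of length $2R$ one might expect about $R/\sqrt\epsilon$. The true answer is finite but exponential in $R^2/\epsilon$, and it jumps exactly at the harmonic numbers.

Section 1.1 fixes notation, and Sections 1.2 and 1.3 describe the results and earlier work. Section 2 reduces the question to cumulant generating functions. Section 3 treats the line, and Sections 4 and 5 treat all dimensions. Proofs are in the Appendix.

### 1.1 Notation and Background

**Notation:** $\Omega\subset\mathbb R^d$ is the closed ball of radius $R$ about the origin, and $\kappa:=R^2/\epsilon$. We write $\mathcal P(\Omega)$ for the probability measures on $\Omega$, $\Delta^m$ for the probability vectors in $\mathbb R^m$, and $H_k:=\sum_{i=1}^k1/i$, with $H_0=0$. A vector is *positive* if all its entries are. For a symmetric matrix $M$, $\alpha_2(M)$ is its second smallest eigenvalue, counted with multiplicity.

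The entropy-regularized cost is
$$OT_2^\epsilon(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int\tfrac12\|x-y\|^2d\pi+\epsilon KL(\pi\|\mu\otimes\nu).$$
Its dual potentials $(f,g)$ are the integrable solutions of
$$\int e^{(f(x)+g(y)-\frac12\|x-y\|^2)/\epsilon}d\nu(y)=1,\qquad \int e^{(f(x)+g(y)-\frac12\|x-y\|^2)/\epsilon}d\mu(x)=1,\tag{1}$$
and are unique up to an additive constant (Nutz, 2021). The first equation extends $f=f^\epsilon_{\mu\to\nu}$ to $\mathbb R^d$. The *entropic map* is $T^\epsilon_{\mu\to\nu}:=Id-\nabla f^\epsilon_{\mu\to\nu}$.

Let $\mathcal V=\{\nu_j\}_{j=1}^m\subset\mathcal P(\Omega)$ and $\lambda\in\Delta^m$. A *barycenter* is a minimizer of
$$F^\epsilon_{\lambda,\mathcal V}(\mu):=\sum_j\lambda_jOT_2^\epsilon(\mu,\nu_j)$$
over $\mathcal P_2(\mathbb R^d)$. A *critical point* is a $\mu$ with $\sum_j\lambda_jT^\epsilon_{\mu\to\nu_j}=Id$ $\mu$-almost everywhere. A *Sinkhorn barycenter* is a minimizer of $F^\epsilon_{\lambda,\mathcal V}(\mu)-\frac12OT_2^\epsilon(\mu,\mu)$ over $\mathcal P(\Omega)$.

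Let $A^\epsilon_\mu$ be the Gram matrix in $L^2(\mu;\mathbb R^d)$ of the maps $T^\epsilon_{\mu\to\nu_j}-Id$, and let $S^\epsilon_\mu$ be that of the maps $T^\epsilon_{\mu\to\nu_j}-T^\epsilon_{\mu\to\mu}$. Mallery et al. (2025, Theorem 4.2 and Corollary 4.3) recover $\lambda$ from $n$ samples by a quadratic program, with mean squared error $O(m^3/(\alpha_2\sqrt n))$, provided that $\lambda$ spans the kernel of the relevant matrix.

**Definition 1.1.** Let $\mathcal L(\mu,\mathcal V)$ be the set of $\lambda\in\Delta^m$ for which $\mu$ is a barycenter.

- The *capacity* $\mathsf m(d,\kappa)$ is the supremum of those $m$ for which some $\mathcal L(\mu,\mathcal V)$ consists of a single positive vector.
- For $m\ge2$, the *optimal gap* $\alpha^F(m)$ is the supremum of $\alpha_2(A^\epsilon_\mu)$ over all $\mathcal V$ of size $m$, all $\lambda\in\Delta^m$ and all barycenters $\mu$. We define $\alpha^S(m)$ in the same way from $S_\mu^\epsilon$ and Sinkhorn barycenters.

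Positivity is required so that unused references do not count towards the capacity. The capacity does not refer to any algorithm: beyond it, positive coefficients cannot be recovered even if $\mu$ and $\mathcal V$ are known exactly.

### 1.2 Main Contributions

#### 1.2.1 Exact Counts on the Line

Theorem 3.1 gives, for every $\kappa$, the largest number of atoms of a barycenter and of a critical point, the capacity, and the largest $m$ with $\alpha^F(m)>0$. In particular, a barycenter can determine nearly twice as many coefficients as the simple-kernel hypothesis allows. The proof represents every one-dimensional entropic map as a mixture of hyperbolic tangents. It then uses a sharp inequality between the mass of such a mixture and its number of fixed points.

#### 1.2.2 Dimension of the Support

Theorem 4.1 shows that a support of dimension $p\ge1$ is possible exactly when $p+1\le d$ and $p+1<\kappa$. The obstruction is topological.

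#### 1.2.3 Conditioning of the Analysis Problem

Theorem 5.1 shows that for $d\ge2$ the capacity is finite when $\kappa<2$ and infinite when $\kappa>2$. It also determines the optimal gaps up to constants in the exponent. For $\alpha^F$ the values $\kappa\in\{2,\dots,d\}$ are left out, and there our bounds do not match.

### 1.3 Related Work

The quadratic program for the analysis problem originates with Werenski et al. (2022). Recent work treats sliced barycenters (Díaz Martín and Murphy, 2026) and dictionaries of transport maps, including covering numbers for entropic maps (Mallery et al., 2026). Janati et al. (2020) showed that barycenters of Gaussians collapse to a Dirac mass for large $\epsilon$; see also Chizat (2023). We know of no earlier determination of the capacity or the optimal gap.

For one empirical reference, the barycenter is the nonparametric maximum likelihood estimator of a Gaussian mixture (Rigollet and Weed, 2018). Its discreteness on the line is classical, both in statistics (Lindsay, 1983) and in rate-distortion theory (Rose, 1994). The closest result to Theorem 3.1 is the deterministic bound of $O(1+\kappa)$ atoms in this case, due to Polyanskiy and Wu (2020). Han et al. (2026) give bounds for random samples in all dimensions. Both count complex zeros by Jensen-type inequalities. Theorem 3.1 covers any number of references and is exact. It shows that no polynomial bound in $\kappa$ holds in this generality.

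Fixed points of mixtures of hyperbolic tangents also describe the mean-field Ising model in a random field. The equality cases $k=2$ and $k=3$ of Proposition 3.3 correspond to the tricritical point of Aharony (1978) and the fourth-order point of Kaufman et al. (1986). The use of Gaussian quadrature in extremal moment problems is classical (Karlin and Studden, 1966).

The proof of Theorem 4.1 adapts the idea behind higher-dimensional Bendixson criteria, that an invariant closed curve is incompatible with contraction of areas (Smith, 1986; Li and Muldowney, 1993). The upper bound on $\alpha^S$ is a standard width estimate for analytic functions (Pinkus, 1985). The new point for $\alpha^F$ is that $d$ can be replaced by $s$, uniformly over all dictionaries.

## 2 ANALYTIC PROPERTIES OF ENTROPIC MAPS

Dilating by $\epsilon^{-1/2}$ preserves $\kappa$ and divides both Gram matrices by $\epsilon$. **From now on $\epsilon=1$ and $R^2=\kappa$**, and we drop the superscript $\epsilon$. For $\rho\in\mathcal P(\Omega)$ put
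$$\Lambda_\rho(x):=\log\int e^{\langle x,y\rangle}d\rho(y).$$
The first lemma restates (1) and the optimality conditions. Part (b) lets us choose the maps first and the references afterwards.

**Lemma 2.1.**

(a) For $\mu\in\mathcal P_2(\mathbb R^d)$ and $\nu\in\mathcal P(\Omega)$ there is $\rho\in\mathcal P(\Omega)$ with $T_{\mu\to\nu}=\nabla\Lambda_\rho$.

(b) For $\mu,\rho\in\mathcal P(\Omega)$ there is $\nu\in\mathcal P(\Omega)$, with a smooth positive density relative to $\rho$, such that $T_{\mu\to\nu}=\nabla\Lambda_\rho$.

(c) Suppose $T_{\mu\to\nu_j}=\nabla\Lambda_{\rho_j}$ for all $j$, and set
$$\Phi_\lambda(x):=\sum_j\lambda_j\Lambda_{\rho_j}(x)-\tfrac12\|x\|^2.$$
Then $\mu$ is a critical point iff $\nabla\Phi_\lambda=0$ on $\operatorname{supp}\mu$. It is a barycenter iff $\operatorname{supp}\mu\subset\operatorname{argmax}\Phi_\lambda$.

(d) If some $\nu_j$ with $\lambda_j>0$ has support $\Omega$, there is at most one barycenter.

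The $\rho_j$ depend on $\mu$ and $\nu_j$ but not on $\lambda$. Hence $\mathcal L(\mu,\mathcal V)$ is convex.

Let $U:=\{z\in\mathbb C^d:\|\operatorname{Im}z\|<1/R\}$. Let $\mathcal T$ be the set of holomorphic maps $T:U\to\mathbb C^d$ that are bounded by $2R$, are real on $\mathbb R^d$, and satisfy
$$DT(x)=DT(x)^\top\succeq0,\qquad\operatorname{tr}DT(x)+\|T(x)\|^2\le\kappa\qquad(x\in\mathbb R^d).\tag{2}$$
Write $Z(T):=\{x\in\mathbb R^d:T(x)=x\}$, a compact subset of $\Omega$.

**Lemma 2.2.** The set $\mathcal T$ is convex, is compact for locally uniform convergence, and contains every $\nabla\Lambda_\rho$. Hence every critical point is supported on $Z(T)$ for some $T\in\mathcal T$.

The next lemma bounds the capacity in terms of the maxima of $\Phi_\lambda$.

**Lemma 2.3.** Let $\lambda\in\mathcal L(\mu,\mathcal V)$ be positive and let $\Psi:=\max\Phi_\lambda-\Phi_\lambda$. Suppose that $\Psi$ has finitely many zeros $z_i$, and that $\Psi(x)\ge c\|x-z_i\|^{n_i}$ near $z_i$, for some $c>0$ and integers $n_i\ge1$. Then
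$$\dim\mathcal L(\mu,\mathcal V)\ge m-\sum_i\binom{n_i-1+d}{d}.$$

## 3 ATOMS AND CAPACITY ON THE LINE

**Theorem 3.1.** Let $d=1$ and $K:=\min\{k\ge1:H_k\ge\kappa\}$.

(a) Every barycenter is supported on at most $K$ points, and every critical point on at most $2K-1$ points. Both bounds are attained.

(b) $\mathsf m(1,\kappa)=2K$. More precisely, if $\mathcal L(\mu,\mathcal V)$ contains a positive vector, then its dimension is at least $m-2K$. Conversely, there are $2K$ references with smooth positive densities on $\Omega$ and a positive $\lambda$ such that the barycenter $\mu$ is unique, has $K$ atoms, and satisfies $\mathcal L(\mu,\mathcal V)=\{\lambda\}$.

(c) $\alpha^F(m)>0$ if and only if $m\le K+1$.

We have $K=e^{\kappa-\gamma_E}+O(1)$, where $\gamma_E$ is Euler's constant. Some values follow.

| $\kappa=R^2/\epsilon$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Most atoms, $K$ | 1 | 4 | 11 | 83 | 12367 |
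| Largest $m$ with a simple kernel, $K+1$ | 2 | 5 | 12 | 84 | 12368 |
| Capacity, $2K$ | 2 | 8 | 22 | 166 | 24734 |

The proof has two ingredients. The first says that, after averaging, general references can do no more than references with two atoms.

**Lemma 3.2.** For $\rho\in\mathcal P([-1,1])$ there are $c\in\mathbb R$ and a nonnegative measure $w$ on $\mathbb R$ of mass at most $1$ such that
$$\Lambda_\rho'(u)=c+\int\tanh(u-b)\,dw(b).$$

The second is the source of the harmonic numbers.

**Proposition 3.3.** Let $k\ge1$. Consider functions $\phi(u)=c+\int\tanh(u-b)\,dw(b)$, where $w$ is a finite nonnegative measure.

(i) If $\phi(u)-u$ has at least $2k+1$ real zeros, counted with multiplicity, then $w(\mathbb R)\ge H_k$. If equality holds, then the zeros coincide and $w$ is carried by $k$ points.

(ii) For each $\eta>0$ there is such a $\phi$ for which $|c|<\eta$, $w$ has exactly $k$ atoms, $w(\mathbb R)<H_k+\eta$, and the following holds. The function $\phi(u)-u$ has exactly $2k+1$ real zeros $u_0<\dots<u_{2k}$, all simple, and its antiderivative is maximal exactly at $u_0,u_2,\dots,u_{2k}$.

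We sketch the proof of (i). In the variable $t=\tanh b$, the zeros force $w$ to be a quadrature rule for certain rational functions with a common denominator $W$. After a translation, $W\ge1$ by log-concavity. Applying the rule to $1-P_k^2/W$, where $P_k$ is the Legendre polynomial, gives
$$w(\mathbb R)\ge\frac12\int_{-1}^1\frac{1-P_k(t)^2}{1-t^2}\,dt=H_k.$$

## 4 DIMENSION OF THE SUPPORT

Let $s$ be the largest integer $p\ge1$ with $p+1\le d$ and $p+1<\kappa$, and let $s=0$ if there is none. Thus
$$s=\max\{0,\min\{d-1,\lceil\kappa\rceil-2\}\}.$$

**Theorem 4.1.** For every $T\in\mathcal T$, the set $Z(T)$ has Hausdorff dimension at most $s$, and it is finite if $s=0$. The same therefore holds for the support of every critical point. Conversely, for $1\le p\le s$, the uniform measure on some $p$-dimensional sphere is a barycenter.

Counting the eigenvalues of $DT$ that equal $1$ gives only $\dim Z(T)\le\kappa$. To reach the sharp bound, we use that a compact analytic set of dimension $p$ carries a nontrivial $p$-cycle. The iterates of $T$ fix this cycle. If $\kappa\le p+1$, they also shrink a $(p+1)$-dimensional filling of it, which is impossible.

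## 5 CONDITIONING OF THE ANALYSIS PROBLEM

Call $\kappa$ *exceptional* if it is an integer with $2\le\kappa\le d$.

**Theorem 5.1.** There are $c,C>0$, depending only on $d$ and $\kappa$, such that the following hold for $m\ge2$.

(a) If $s=0$ and $\kappa$ is not exceptional, then $\mathsf m(d,\kappa)<\infty$, every critical point is supported on at most $C$ points, and $\alpha^F(m)=0$ for all large $m$.

(b) If $s\ge1$ and $\kappa$ is not exceptional, then
$$e^{-Cm^{1/s}}\le\alpha^F(m)\le Ce^{-cm^{1/s}}.$$
The lower bound also holds for exceptional $\kappa$.

(c) If $s\ge1$, there are $m$ references and a barycenter $\mu$ for $\lambda=(\frac1m,\dots,\frac1m)$ with $\alpha_2(A_\mu)\ge e^{-Cm^{1/s}\log m}$. In particular, $\mathsf m(d,\kappa)=\infty$.

(d) For all $d$ and $\kappa$,
$$e^{-Cm^{1/d}}\le\alpha^S(m)\le Ce^{-cm^{1/d}}.$$

The examples for (b) and (d) have $\lambda$ at a vertex of the simplex, which the recovery theorem of Mallery et al. (2025) permits. Part (c) shows that the exponent $1/s$ persists for equal coefficients. For exceptional $\kappa$, enlarging $\Omega$ slightly gives the upper bound in (b) with $s+1$ in place of $s$.

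For fixed $d$ and non-exceptional $\kappa$, it follows that the error bound $m^3/(\alpha_2\sqrt n)$ can be small only if $m=O((\log n)^s)$. For the Sinkhorn divergence the corresponding limit is $O((\log n)^d)$. In this sense debiasing gains at least one dimension. These statements concern that error bound and are not minimax lower bounds.

## 6 CONCLUSIONS AND OPEN PROBLEMS

The ratio $R^2/\epsilon$ fixes the capacity of entropic barycentric coding on the line. In higher dimensions it fixes the largest dimension of a barycenter, and through it the best conditioning of the analysis problem. We leave open (a) the order of $\log\alpha^F(m)$ at exceptional $\kappa$, and the finiteness of $\mathsf m(d,2)$ for $d\ge2$; (b) the exact capacity for $d\ge2$ and $1<\kappa<2$; and (c) whether the logarithm in Theorem 5.1(c) is needed.

## A BACKGROUND

We use the following published results.

**(A1) Pick functions** (Schilling et al., 2012, Theorem 6.2). Let $G$ be holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative and nondecreasing on $(0,\infty)$, with $\operatorname{Im}G\ge0$ on the upper half-plane. Then
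$$G(\zeta)=c_0+c_1\zeta+\int_{(0,\infty)}\frac{\zeta}{\zeta+t}\,d\sigma(t)$$
for some $c_0,c_1\ge0$ and a nonnegative measure $\sigma$.

**(A2) Gaussian quadrature** (Szegő, 1975, Section 3.4). A positive continuous weight on $[-1,1]$ has a unique quadrature rule with $k$ nodes that is exact for polynomials of degree at most $2k-1$. Its nodes are the zeros of the $k$-th orthogonal polynomial and lie in $(-1,1)$, and its weights are positive. Nodes and weights depend continuously on the moments.

**(A3) Poincaré–Miranda theorem.** A continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for every $i$, its $i$-th component has opposite signs on the two faces normal to the $i$-th axis.

**(A4) Analytic sets.** Let $Z$ be the zero set of a real analytic map on $\mathbb R^d$, and suppose that $Z$ is compact and nonempty. Its Hausdorff dimension $p$ is an integer, $Z$ is a countable union of submanifolds of dimension at most $p$, and $\mathcal H^p(Z)<\infty$ (Federer, 1969, 3.4.8). Moreover, $Z$ is triangulable (Łojasiewicz, 1964), and its $p$-th homology with coefficients in $\mathbb Z/2$ is nonzero (Borel and Haefliger, 1961).

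**(A5) Alexander duality** (Alexandroff and Hopf, 1935, Chapter XI). Let $Z\subset\mathbb R^d$ be compact and triangulable, and let $1\le p\le d-1$. A mod 2 $p$-cycle in $Z$ that does not bound in $Z$ is linked with a polyhedral $(d-p-1)$-cycle $\Gamma$ disjoint from $Z$. In particular, it does not bound in $\mathbb R^d\setminus\Gamma$.

We also need a classical integral. Let $P_k$ be the Legendre polynomial with $P_k(1)=1$.

**Lemma A.1.** $\displaystyle\frac12\int_{-1}^1\frac{1-P_k^2}{1-t^2}\,dt=H_k$.

*Proof.* Since $P_k^2$ is even and $P_k$ is orthogonal to polynomials of lower degree,
$$\int_{-1}^1\frac{1-P_k^2}{1-t^2}\,dt=\int_{-1}^1\frac{1-P_k}{1-t}(1+P_k)\,dt=\int_{-1}^1\frac{1-P_k}{1-t}\,dt.$$
The Christoffel–Darboux formula gives $\frac{P_{j-1}-P_j}{1-t}=\frac1j\sum_{i<j}(2i+1)P_i$, whose integral is $2/j$. Sum over $1\le j\le k$. ∎

## B PROOFS FOR SECTION 2

**Proof of Lemma 2.1:** (a) By (1), $f_{\mu\to\nu}=\frac12\|\cdot\|^2-\Lambda_\rho$ up to a constant, where $\rho$ is proportional to $e^{g(y)-\|y\|^2/2}d\nu(y)$. This measure is finite because $f$ is finite somewhere and $\Omega$ is bounded.

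(b) Let $N(y):=\int e^{\langle x,y\rangle-\Lambda_\rho(x)}d\mu(x)$ and $\nu:=N\rho$. By Fubini's theorem $\nu$ is a probability measure. The functions $f=\frac12\|\cdot\|^2-\Lambda_\rho$ and $g=\frac12\|\cdot\|^2-\log N$ are bounded on $\Omega$ and satisfy (1) everywhere.

(c) The first claim is the definition of a critical point. The functional $F_{\lambda,\mathcal V}$ is convex, and its derivative at $\mu$ is $\sum_j\lambda_jf_{\mu\to\nu_j}$ (Mallery et al., 2025, Theorem 2.2). This equals $-\Phi_\lambda$ up to a constant. So $\mu$ is a minimizer iff $\int\Phi_\lambda d\mu\ge\int\Phi_\lambda d\mu'$ for all $\mu'$, which is the second claim.

(d) Let $\mu$ and $\mu'$ be barycenters. By (c), both are supported in $\Omega$. Let $(f_j,g_j)$ be the potentials of $(\mu,\nu_j)$. Using them in the dual problem for $(\mu',\nu_j)$, and then using (c), we get
$$F_{\lambda,\mathcal V}(\mu')\ge\sum_j\lambda_j\Big(\int f_j\,d\mu'+\int g_j\,d\nu_j\Big)\ge F_{\lambda,\mathcal V}(\mu).$$
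Equality holds throughout, so $(f_j,g_j)$ are also potentials of $(\mu',\nu_j)$ whenever $\lambda_j>0$. By the second equation in (1), the Laplace transform of $e^{-\Lambda_{\rho_j}}(\mu-\mu')$ vanishes on $\operatorname{supp}\nu_j$. If this set is $\Omega$, then $\mu=\mu'$. ∎

**Proof of Lemma 2.2:** Convexity is clear, and compactness follows from Montel's theorem. Let $L(z):=\int e^{\sum_iz_iy_i}d\rho(y)$. On $U$ we have $\operatorname{Re}L(z)\ge\cos(1)L(\operatorname{Re}z)$ and $\|\nabla L(z)\|\le RL(\operatorname{Re}z)$. So $\nabla\Lambda_\rho=\nabla L/L$ is holomorphic on $U$ and bounded by $2R$. For real $x$, $\nabla\Lambda_\rho(x)$ and $\nabla^2\Lambda_\rho(x)$ are the mean and covariance of a probability measure on $\Omega$, which gives (2). For the last claim take $T=\sum_j\lambda_j\nabla\Lambda_{\rho_j}$. ∎

**Proof of Lemma 2.3:** Consider the pairs $(\beta,\beta_0)\in\mathbb R^m\times\mathbb R$ such that $\sum_{j=1}^m\beta_j=0$ and, for every $i$, all derivatives of order less than $n_i$ of
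$$g:=\sum_{j=1}^m\beta_j\Lambda_{\rho_j}-\beta_0$$
vanish at $z_i$. They form a linear space of dimension at least $m-\sum_i\binom{n_i-1+d}d$, on which $\beta$ determines $\beta_0$.

For such a pair, $|g|/\Psi$ is bounded. Near $z_i$ this follows from Taylor's theorem, and at infinity $g$ grows at most linearly while $\Psi$ grows quadratically. So for all small pairs, $|g|\le\Psi/2$ and $\lambda+\beta\in\Delta^m$. Then $\Phi_{\lambda+\beta}=\max\Phi_\lambda+\beta_0-(\Psi-g)$ has the same maximizers as $\Phi_\lambda$. By Lemma 2.1(c), $\lambda+\beta\in\mathcal L(\mu,\mathcal V)$. ∎

## C PROOFS FOR SECTION 3

### C.1 Proof of Lemma 3.2

Let $L(u):=\int e^{uv}d\rho(v)$. For $|\operatorname{Im}u|<\pi/2$ we have $\operatorname{Re}L(u)>0$. For $0\le\operatorname{Im}u<\pi/2$, symmetrization gives
$$\operatorname{Im}\big(L'(u)\overline{L(u)}\big)=\frac12\iint(v-v')\sin\big((v-v')\operatorname{Im}u\big)\,e^{(v+v')\operatorname{Re}u}\,d\rho(v)d\rho(v')\ge0,$$
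because $|v-v'|\le2$. So (A1) applies to $G(\zeta):=1+\Lambda_\rho'(\frac12\log\zeta)$. Since $G\le2$ on $(0,\infty)$, we have $c_1=0$, and $\sigma$ has mass at most $2$. Finally, for $\zeta=e^{2u}$ and $t=e^{2b}$, we have $\frac\zeta{\zeta+t}=\frac12(1+\tanh(u-b))$. ∎

### C.2 Proof of Proposition 3.3

**Step 1: zeros as quadrature conditions.** Put $a=\tanh u$ and $t=\tanh b$, and regard $w$ as a measure in $t\in(-1,1)$. Then
$$\tanh(u-b)=-t+(1-t^2)\frac a{1-at},\qquad u=\frac12\int_{-1}^1\frac a{1-at}\,dt.$$
With the signed measure $\tau:=(1-t^2)w-\frac12dt$ on $[-1,1]$, this gives
$$\phi(u)-u=D(a):=c-\int t\,dw+\int\frac a{1-at}\,d\tau(t).$$
For $j\ge1$, the divided differences of $D$ at nodes that may be repeated are
$$D[a_0,\dots,a_j]=\int\frac{t^{j-1}}{\prod_{i=0}^j(1-a_it)}\,d\tau(t).\tag{3}$$

Given real $u_0,\dots,u_{2k}$, let $a_i=\tanh u_i$ and
$$W(t):=\prod_{i=0}^{2k}(\cosh u_i-t\sinh u_i),$$
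which is positive on $[-1,1]$. For $1\le j\le2k$, the integrands in (3) have the form $q/W$ with $\deg q\le2k-1$. They vanish to distinct orders at $0$, so they form a basis of that space. Hence $\phi(u)-u$ vanishes at $u_0,\dots,u_{2k}$, with multiplicity, iff $D(a_0)=0$ and
$$\int\frac qW\,d\tau=0\quad\text{for all polynomials $q$ with }\deg q\le2k-1.\tag{4}$$

**Step 2: proof of (i).** Choose $2k+1$ zeros, not all equal if that is possible. Replacing $\phi(u)$ by $\phi(u+\bar u)-\bar u$, where $\bar u$ is their mean, we may assume $\sum_iu_i=0$. Then $W(\pm1)=e^{\mp\sum_iu_i}=1$. Since $\log W$ is concave, $W\ge1$ on $(-1,1)$. The inequality is strict unless every $u_i$ is $0$.

Let $h:=1-P_k^2/W$. The polynomial $W-P_k^2$ has degree at most $2k+1$ and vanishes at $\pm1$. So (4) applies to $q=(W-P_k^2)/(1-t^2)$, and with Lemma A.1 we obtain
$$w(\mathbb R)\ge\int h\,dw=\frac12\int_{-1}^1\frac{1-P_k^2/W}{1-t^2}\,dt\ge\frac12\int_{-1}^1\frac{1-P_k^2}{1-t^2}\,dt=H_k.\tag{5}$$
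Equality forces $w$ to be carried by the zeros of $P_k$, and every $u_i$ to be $0$.

**Step 3: prescribing the zeros.** Given any $u_0,\dots,u_{2k}$, let $t_l$ and $\omega_l$ be the nodes and weights of the Gaussian rule for $dt/(2W)$. Put
$$w:=\sum_{l=1}^k\frac{\omega_lW(t_l)}{1-t_l^2}\,\delta_{t_l}.$$
Then (4) holds. Choose $c$ so that $D(a_0)=0$. Both $w$ and $c$ depend continuously on the $u_i$. When all $u_i$ vanish, the $t_l$ are the zeros of $P_k$, so (5) is an equality, and $c=0$ by symmetry. Thus $w(\mathbb R)<H_k+\eta$ and $|c|<\eta$ whenever all $u_i$ lie in a sufficiently small interval $I$ about $0$.

By Newton's formula and (3), $D(a)$ is a positive multiple of
$$\prod_{i=0}^{2k}(a-a_i)\int\frac{t^{2k}}{(1-at)W(t)}\,d\tau(t).$$
Let $Q_a(t):=\prod_l\frac{t-t_l}{1-at_l}$. Then $(t^{2k}-Q_a^2)/(1-at)$ is a polynomial of degree at most $2k-1$. Indeed, the numerator vanishes at $t=1/a$ if $a\ne0$, and its leading terms cancel if $a=0$. By (4), and since $Q_a$ vanishes on the support of $w$,
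$$\int\frac{t^{2k}\,d\tau}{(1-at)W}=\int\frac{Q_a^2\,d\tau}{(1-at)W}=-\frac12\int_{-1}^1\frac{Q_a^2\,dt}{(1-at)W}<0.$$
So $\phi(u)-u$ has the same zeros, multiplicities and sign as $-\prod_i(u-u_i)$.

**Step 4: equalizing the maxima.** Fix $u_0<u_2<\dots<u_{2k}$ in $I$, and let each $u_{2i-1}$ range over $[u_{2i-2},u_{2i}]$. By Step 3, the integral
$$\int_{u_{2i-2}}^{u_{2i}}(\phi(u)-u)\,du$$
is positive when $u_{2i-1}=u_{2i-2}$ and negative when $u_{2i-1}=u_{2i}$. By (A3), all $k$ integrals vanish for some choice of the odd nodes, which must be interior. The local maxima of the antiderivative are then the even nodes, and its values there agree. This proves (ii). ∎

### C.3 Proof of Theorem 3.1

Substitute $u=Rx$ and $v=y/R$, so that each $\rho_j$ becomes a measure on $[-1,1]$. Write $\Lambda_j:=\Lambda_{\rho_j}$. In these variables
$$\Phi_\lambda(u)=\sum_j\lambda_j\Lambda_j(u)-\frac{u^2}{2\kappa},\qquad\kappa\Phi_\lambda'(u)=\phi(u)-u,\qquad\phi:=\kappa\sum_j\lambda_j\Lambda_j'.$$
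Let $(c_j,w_j)$ represent $\Lambda_j'$ as in Lemma 3.2. Then $\phi$ has the form in Proposition 3.3, with $w=\kappa\sum_j\lambda_jw_j$ and
$$w(\mathbb R)\le\kappa\le H_K.\tag{6}$$

**Upper bounds in (a) and (c).** The analytic function $\phi(u)-u$ goes from $+\infty$ to $-\infty$, so it has an odd number of zeros counted with multiplicity. If it had $2K$ distinct zeros, Proposition 3.3(i) would give $w(\mathbb R)>H_K$, contradicting (6). So $\Phi_\lambda$ has at most $2K-1$ stationary points. By Rolle's theorem it has at most $K$ global maximizers. Lemma 2.1(c) now gives the bounds in (a).

For a barycenter, $\operatorname{rank}A_\mu\le\dim L^2(\mu)\le K$. Hence $\alpha_2(A_\mu)=0$ when $m\ge K+2$.

**Upper bound in (b).** Let $\lambda\in\mathcal L(\mu,\mathcal V)$ be positive. Suppose $\Psi=\max\Phi_\lambda-\Phi_\lambda$ has $p$ zeros, whose orders are even and sum to $2n$. If $n\le K$, Lemma 2.3 gives $\dim\mathcal L(\mu,\mathcal V)\ge m-2K$.

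If $n>K$, then $\Psi'$ has at least $(2n-p)+(p-1)\ge2K+1$ zeros counted with multiplicity. By (6), we are in the equality case of Proposition 3.3(i). Since $\lambda$ is positive, all $w_j$ have mass $1$ and are carried by the same $K$ points. The $K+1$ linear equations $\sum_j\beta_jc_j=0$ and $\sum_j\beta_jw_j=0$ then imply $\sum_j\beta_j=0$ and $\Phi_{\lambda+\beta}=\Phi_\lambda$. So $\dim\mathcal L(\mu,\mathcal V)\ge m-K-1\ge m-2K$.

**The basic example.** Let $0\le k\le K-1$, so that $H_k<\kappa$. Take $\phi$ from Proposition 3.3(ii) with $\eta$ small. For $k=0$ take $\phi=0$ and $u_0=0$. Let $b_1,\dots,b_k$ be the atoms of $w$, and put
$$\lambda_l:=\frac{w(\{b_l\})}\kappa,\qquad\lambda_0:=1-\sum_{l=1}^k\lambda_l>0,\qquad v:=\frac c{\kappa\lambda_0}\in(-1,1).$$
The function $\ell_b(u):=\log\cosh(u-b)-\log\cosh b$ is $\Lambda_\rho$ for $\rho$ proportional to $e^{-b}\delta_1+e^b\delta_{-1}$, and $vu=\Lambda_{\delta_v}(u)$. With these $k+1$ measures as the $\rho_j$,
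$$\Phi^0(u):=\lambda_0vu+\sum_{l=1}^k\lambda_l\ell_{b_l}(u)-\frac{u^2}{2\kappa}$$
is the function $\Phi_\lambda$, and $\kappa(\Phi^0)'(u)=\phi(u)-u$.

By Lemma 2.1(b) and (c), the uniform measure on the even nodes is a barycenter for suitable references, and the uniform measure on all $2k+1$ nodes is a critical point for suitable references. Taking $k=K-1$ completes (a).

We use the following fact three times.

> (R) A nontrivial linear combination of $1$ and of $N$ distinct functions of the form $\tanh(u-b)$ has at most $N$ real zeros. A nontrivial linear combination of $1$, $\tanh(u-b_l)$ and $\operatorname{sech}^2(u-b_l)$, $1\le l\le k$, has at most $2k$ real zeros.

Indeed, these are nonzero rational functions of $e^{2u}$ of degree at most $N$ and $2k$ respectively.

**Sharpness in (c).** Given $2\le m\le K+1$, take $k=m-2$. Replace $\delta_v$ by the two measures $\delta_{v\pm\delta}$, with $\delta>0$ small and weight $\lambda_0/2$ each. This does not change $\Phi^0$. Let $\mu$ be uniform on the $k+1$ even nodes, with references from Lemma 2.1(b).

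Suppose $\sum_j\beta_j=0$ and $\beta^\top A_\mu\beta=0$. Then $\sum_j\beta_j\Lambda_j'$ has $k+1$ zeros. By (R), the coefficients of the $\ell_{b_l}$ vanish, and the two remaining ones satisfy $\beta_+(v+\delta)+\beta_-(v-\delta)=0$. As $\beta_++\beta_-=0$, we get $\beta=0$. Thus $A_\mu$ is positive definite on a hyperplane, and $\alpha_2(A_\mu)>0$.

**Sharpness in (b).** Take $k=K-1$ and define the linear map
$$J(g):=\big((g'(u_{2i}))_{i=0}^k,\ (g(u_{2i})-g(u_0))_{i=1}^k\big)\in\mathbb R^{2k+1}.$$
If $J(g)=0$, then $g'$ has $2k+1$ distinct zeros by Rolle's theorem. Consider the equation
$$J\Big(\theta u+\sum_{l=1}^k\frac{\lambda_l}2(\ell_{b_l+\delta}+\ell_{b_l-\delta})\Big)=J\Big(\frac{u^2}{2\kappa}\Big)\tag{7}$$
in the $2k+1$ unknowns $\theta,\lambda_l,b_l$. For $\delta=0$ the basic example solves it. There the differential in the unknowns is injective, by (R). So for small $\delta>0$ the implicit function theorem gives a nearby solution.

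For this solution put $\lambda_0=1-\sum_{l=1}^k\lambda_l$ and $v=\theta/\lambda_0$, and split $\delta_v$ into $\delta_{v\pm\delta}$ as before. The left side of (7) is now a positive convex combination of $2K$ vectors $J(\Lambda_j)\in\mathbb R^{2K-1}$. They are affinely independent, by (R) with $N=2k$ and the argument used for (c). Hence $J(u^2/2\kappa)$ is an interior point of the simplex they span.

Replace each $\rho_j$ by a weakly close measure with a smooth positive density on $[-1,1]$. The functions $\Lambda_j$ move only slightly in $C^2$ on compact sets, so $J(u^2/2\kappa)$ remains interior to a nondegenerate simplex. Let $\lambda$ be its vector of barycentric coordinates in that simplex. Then $J(\Phi_\lambda)=0$.

If $\delta$ and then the smoothing are small enough, $\Phi_\lambda$ is as close as we wish to $\Phi^0$ in $C^2([-\kappa,\kappa])$. This interval contains all stationary points. The global maxima of $\Phi^0$ are nondegenerate, so those of $\Phi_\lambda$ are again exactly the $K$ even nodes.

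Let $\mu$ be uniform on these nodes, and take the references from Lemma 2.1(b). They have smooth positive densities, and $\mu$ is the unique barycenter by Lemma 2.1(c) and (d). Any $\lambda'\in\mathcal L(\mu,\mathcal V)$ satisfies $J(\Phi_{\lambda'})=0$, so $\lambda'=\lambda$ by affine independence. ∎

## D PROOF OF THEOREM 4.1

**Upper bound.** Let $Z=Z(T)$ have dimension $p$. If $p=0$, then $Z$ is finite by (A4). Suppose $p\ge1$. Since $T$ is analytic and is not the identity, $p+1\le d$. We assume $\kappa\le p+1$ and derive a contradiction.

By (A4) and (A5), there are a mod 2 $p$-cycle $z$ in $Z$ and a finite union $\Gamma$ of simplices of dimension at most $d-p-1$ such that $\delta:=\operatorname{dist}(Z,\Gamma)>0$ and $z$ does not bound in $\mathbb R^d\setminus\Gamma$. For $\|v\|<\delta$, the cycles $z$ and $z-v$ are homotopic in $\mathbb R^d\setminus\Gamma$. So $z$ does not bound in $\mathbb R^d\setminus(\Gamma+v)$ either.

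The cone $Y:=\{tx:x\in Z,\ 0\le t\le1\}$ is contractible, so $z$ bounds in $Y$. The iterate $T^n$ fixes $Z$ pointwise, so $z$ bounds in $T^n(Y)$. Therefore $T^n(Y)$ meets $\Gamma+v$ whenever $\|v\|<\delta$. That is,
$$B_\delta(0)\subset T^n(Y)-\Gamma\quad\text{for all }n.\tag{8}$$

By (2) and the inequality of arithmetic and geometric means, $DT(x)$ multiplies $(p+1)$-dimensional volumes by at most
$$\Big(\frac{\kappa-\|T(x)\|^2}{p+1}\Big)^{p+1}\le1-\frac{\|T(x)\|^2}\kappa.$$
So the $(p+1)$-dimensional Jacobian of $T^n$ at $x$ is at most
$$j_n(x):=\prod_{i=1}^n\Big(1-\frac{\|T^i(x)\|^2}\kappa\Big)\le1.$$
Fix $\eta>0$. For each $x$, either $\|T^n(x)\|\le\eta$ for all large $n$, or $j_n(x)\to0$. By (A4), $Y$ is countably $(p+1)$-rectifiable and $\mathcal H^{p+1}(Y)<\infty$. The area formula and dominated convergence give
$$\mathcal H^{p+1}\big(T^n(Y)\setminus\overline{B_\eta(0)}\big)\le\int_Yj_n\,\mathbf 1_{\{\|T^n\|>\eta\}}\,d\mathcal H^{p+1}\longrightarrow0.$$
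Since $\eta$ is arbitrary, $\mathcal H^{p+1}(\pi T^n(Y))\to0$ for every orthogonal projection $\pi$ of rank $p+1$.

For each simplex $\sigma$ of $\Gamma$, choose such a $\pi$ that maps $\sigma$ to a point. By Fubini's theorem, the volume of $B_\delta(0)\cap(T^n(Y)-\sigma)$ is at most $(2\delta)^{d-p-1}\mathcal H^{p+1}(\pi T^n(Y))$, which tends to $0$. This contradicts (8).

**Sharpness.** Let $1\le p\le s$ and view $\mathbb R^{p+1}$ as the span of the first $p+1$ coordinates. Since $\kappa>p+1$, there is a rotation-invariant probability measure $\rho_0$ on $\Omega\cap\mathbb R^{p+1}$ with a continuous positive density and second moment greater than $p+1$.

The function $\Lambda_{\rho_0}(x)-\frac12\|x\|^2$ attains its maximum in $\mathbb R^{p+1}$. Its Hessian at $0$ is positive definite on that subspace, so $0$ is not a maximizer. By symmetry, the maximizers include a sphere $\Sigma\subset\Omega\cap\mathbb R^{p+1}$ of radius $r>0$. By Lemma 2.1, the uniform measure on $\Sigma$ is a barycenter of a single reference. ∎

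## E PROOF OF THEOREM 5.1

Constants may change from line to line.

### E.1 Upper Bounds

**Lemma E.1.** Suppose $\kappa$ is not exceptional. Let $T_0\in\mathcal T$ and $x_0\in Z(T_0)$. There are open neighborhoods $\mathcal N\subset\mathcal T$ of $T_0$ and $V\subset\mathbb R^d$ of $x_0$, an integer $N\ge1$, a constant $C$, and spaces $E_n$ of real polynomials with $\dim E_n\le Nn^s$, such that the following hold for all $T\in\mathcal N$ and $n\ge1$.

(i) Every holomorphic $g$ on $U$ that is real on $\mathbb R^d$ and bounded by $1$ is within $C2^{-n}$ of an element of $E_n$, uniformly on $Z(T)\cap V$.

(ii) If $s=0$, then $Z(T)\cap V$ has at most $N$ points. Near each such point $z$, we have $\|x-T(x)\|\ge c\|x-z\|^N$ for some $c=c(T,z)>0$.

*Proof.* By (2), the eigenvalue $1$ of $DT_0(x_0)$ has multiplicity at most $\min\{d,\lfloor\kappa\rfloor\}$. Since $\kappa$ is not exceptional, this is at most $s+1$. So we can choose $d-s-1$ components $G_T$ of $Id-T$, and a real affine map $\xi$ to $\mathbb R^{s+1}$ with $\xi(x_0)=0$, such that $\chi_T:=(\xi,G_T)$ has an invertible differential at $x_0$ when $T=T_0$.

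On a small complex ball about $x_0$, we have $\|D\chi_{T_0}(x_0)^{-1}D\chi_T-I\|\le\frac12$ for all $T$ near $T_0$. These $\chi_T$ are therefore injective on the ball. Their inverses are defined on a common neighborhood of $0$ and converge uniformly as $T\to T_0$. Put $\psi_T(\cdot):=\chi_T^{-1}(\cdot,0)$. For $V$ small,
$$x=\psi_T(\xi(x))\quad\text{for all }x\in Z(T)\cap V.\tag{9}$$

The map $\psi_{T_0}$ is an embedding that takes real points to real points. By Theorem 4.1, $(Id-T_0)\circ\psi_{T_0}$ is not identically zero. Let $h_T$ be a fixed component of $(Id-T)\circ\psi_T$ with $h_{T_0}\not\equiv0$. After a real linear change of the coordinates $\xi=(\xi',\zeta)\in\mathbb C^s\times\mathbb C$, we may assume $h_{T_0}(0,\cdot)\not\equiv0$.

Choose a small $r>0$ such that $h_{T_0}(0,\cdot)$ has no zero on $|\zeta|=r$, and let $N$ be its number of zeros inside this circle. By Rouché's theorem, for small $r'$ and $\mathcal N$, each $h_T(\xi',\cdot)$ with $\|\xi'\|<r'$ and $T\in\mathcal N$ has exactly $N$ zeros inside the circle and none on it. Let $Q(\xi',\zeta)$ be the monic polynomial in $\zeta$ with those zeros. As in the Weierstrass preparation theorem, its coefficients are holomorphic in $\xi'$.

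Let $\tilde g:=g\circ\psi_T$. At each zero of $Q$, Cauchy's formula gives
$$\tilde g(\xi',\zeta)=\frac1{2\pi i}\oint_{|\omega|=2r}\frac{\tilde g(\xi',\omega)}{Q(\xi',\omega)}\cdot\frac{Q(\xi',\omega)-Q(\xi',\zeta)}{\omega-\zeta}\,d\omega=\sum_{l<N}c_l(\xi')\zeta^l.$$
On the contour $|Q|\ge r^N$, so the $c_l$ are holomorphic and bounded in terms of $r$ and $N$ alone. Truncating their Taylor series below degree $n$ causes an error of at most $C2^{-n}$ on $\|\xi'\|\le r'/2$.

Shrink $V$ so that $\|\xi'\|<r'/2$ and $|\zeta|<r$ on it. By (9), $\xi$ maps $Z(T)\cap V$ injectively to zeros of $Q$. Taking real parts proves (i), with $E_n$ spanned by the $\xi'^\gamma\zeta^l$ for $|\gamma|<n$ and $l<N$.

If $s=0$, the same injection gives the count in (ii). For $x$ near $z$, put $x':=\psi_T(\xi(x))$. Then $\|x-x'\|\lesssim\|G_T(x)\|\le\|x-T(x)\|$. Since $h_T$ vanishes to order at most $N$ at $\xi(z)$,
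$$\|x'-z\|^N\lesssim|h_T(\xi(x))|\le\|x'-T(x')\|\lesssim\|x-T(x)\|.$$
Combining these two estimates proves (ii). ∎

The set $\{(T,x):T\in\mathcal T,\ x\in Z(T)\}$ is compact. Cover it by finitely many of the sets $\mathcal N_i\times V_i$ from Lemma E.1. This cover depends only on $d$ and $\kappa$. Let $\mu$ be a critical point, and put $T_j:=T_{\mu\to\nu_j}$ and $T:=\sum_j\lambda_jT_j\in\mathcal T$. Then $\operatorname{supp}\mu\subset Z(T)$, and $Z(T)$ is covered by those $V_i$ with $T\in\mathcal N_i$.

**Proof of (a):** By Lemma E.1(ii), $Z(T)$ has at most $C$ points. Hence $\operatorname{rank}A_\mu\le Cd$, and $\alpha^F(m)=0$ for $m\ge Cd+2$.

The function $\Psi=\max\Phi_\lambda-\Phi_\lambda$ satisfies $\nabla\Psi=Id-T$ and $\nabla^2\Psi\preceq I$. Therefore
$$0\le\Psi(T(x))\le\Psi(x)-\tfrac12\|x-T(x)\|^2.$$
So Lemma 2.3 applies with boundedly many zeros and bounded exponents $n_i$. This gives $\mathsf m(d,\kappa)<\infty$. ∎

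**Proof of the upper bounds in (b) and (d):** Partition $Z(T)$ into Borel sets, one inside each $V_i$ with $T\in\mathcal N_i$. On each piece apply Lemma E.1(i) to the components of the $T_j$. We obtain a subspace $E\subset L^2(\mu;\mathbb R^d)$ of dimension at most $Cn^s$, which we take to contain $Id$, such that
$$\operatorname{dist}(T_j-Id,E)\le C2^{-n}\quad\text{for all }j.$$
If $m\ge\dim E+2$, there is a two-dimensional space of vectors $\beta$ for which $\sum_j\beta_j(T_j-Id)$ is orthogonal to $E$. For these, $\beta^\top A_\mu\beta\le Cm4^{-n}\|\beta\|^2$. Hence $\alpha_2(A_\mu)\le Cm4^{-n}$.

For large $m$, take $n=\lfloor cm^{1/s}\rfloor$. For the remaining $m$, use $\alpha_2(A_\mu)\le\operatorname{tr}A_\mu\le4\kappa m$. This proves the upper bound in (b).

For (d), cover $\Omega$ by finitely many balls of radius $1/(2R)$. On each, approximate $T_j-T_{\mu\to\mu}$ by its Taylor polynomial of degree less than $n$. By Lemma 2.2 the error is at most $C2^{-n}$. Now $\dim E\le Cn^d$, and the same argument applies. ∎

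### E.2 Lower Bounds

**Lemma E.2.** Let $1\le p\le d$. Suppose the marginal of $\mu\in\mathcal P(\Omega)$ on the first $p$ coordinates dominates a positive multiple of Lebesgue measure on a cube $[-a,a]^p$. Let $T_*\in L^2(\mu;\mathbb R^d)$. Then for each $M\ge1$ there are $\rho_1,\dots,\rho_M\in\mathcal P(\Omega)$ such that the Gram matrix of the maps $\nabla\Lambda_{\rho_j}-T_*$ is at least $e^{-CM^{1/p}}I$. The constant $C$ does not depend on $M$.

*Proof.* Let $E\subset L^2(\mu;\mathbb R^d)$ be a subspace of dimension at most $M$, and let $\delta:=\sup_\rho\operatorname{dist}(\nabla\Lambda_\rho,E)$. We first show that
$$\delta\ge e^{-CM^{1/p}}.\tag{10}$$

For $\|\theta\|=R$ and $b\in\mathbb R$, the map
$$v_{\theta,b}(x):=\theta\big(\tanh(\langle\theta,x\rangle-b)+\tanh b\big)$$
is a sum of two maps $\nabla\Lambda_\rho$, one with $\rho$ carried by $\{\pm\theta\}$ and one with $\rho$ a Dirac mass. It is also bounded by $Ce^{-2|b|}$ on $\Omega$. Hence
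$$\operatorname{dist}(v_{\theta,b},E)\le\min\{2\delta,Ce^{-2|b|}\}\le C\sqrt\delta\,e^{-|b|}.$$
For $\omega>0$ we have
$$\int_{\mathbb R}\big(\tanh(u-b)+\tanh b\big)\cos(\omega b)\,db=\frac{\pi\sin(\omega u)}{\sinh(\pi\omega/2)}.$$
Indeed, both sides vanish at $u=0$, and their derivatives agree by the formula for the Fourier transform of $\operatorname{sech}^2$. Taking $\theta=R\xi/\|\xi\|$ and $\omega=\|\xi\|/R$, we find that $e_\xi(x):=\frac\xi{\|\xi\|}\sin\langle\xi,x\rangle$ satisfies
$$\operatorname{dist}(e_\xi,E)\le C\sqrt\delta\,e^{\pi\|\xi\|/(2R)}.$$

Let $n:=\lfloor M^{1/p}\rfloor+1$ and let $\xi$ range over $\frac\pi a\{1,\dots,n\}^p\times\{0\}$. These $e_\xi$ are orthogonal on the cube, so $\|\sum_\xi\beta_\xi e_\xi\|_{L^2(\mu)}\ge c\|\beta\|$. Since $n^p>M$, some such combination with $\|\beta\|=1$ is orthogonal to $E$. Thus $c\le Cn^{p/2}\sqrt\delta\,e^{Cn}$, which proves (10).

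The family $\{\nabla\Lambda_\rho-T_*:\rho\in\mathcal P(\Omega)\}$ is compact in $L^2(\mu;\mathbb R^d)$, and by (10) its span has infinite dimension. Choose members $v_1,\dots,v_M$ that maximize the Gram determinant. Then each $v_j$ is a member farthest from the span of the other $v_i$. Applying (10) to the span of $T_*$ and those other $v_i$ shows that this distance is at least $e^{-CM^{1/p}}$. Hence
$$\Big\|\sum_i\beta_iv_i\Big\|\ge e^{-CM^{1/p}}\max_j|\beta_j|\ge e^{-CM^{1/p}}M^{-1/2}\|\beta\|.\qquad∎$$

**Proof of the lower bounds in (b) and (d):** For (b), let $\mu$ be uniform on the sphere $\Sigma$ of Appendix D with $p=s$, and let $\nu_m$ be its single reference. Apply Lemma E.2 with $p=s$, $T_*=Id$ and $M=m-1$, and obtain $\nu_1,\dots,\nu_{m-1}$ from Lemma 2.1(b). Then $\mu$ is a barycenter for $\lambda=(0,\dots,0,1)$. The matrix $A_\mu$ is the Gram matrix of Lemma E.2 bordered by zeros, which gives the bound.

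For (d), let $\mu=\nu_m$ be uniform on $\Omega$. It is a Sinkhorn barycenter for the same $\lambda$, because the Sinkhorn divergence is nonnegative and vanishes on the diagonal (Feydy et al., 2019). Repeat the argument with $p=d$ and $T_*=T_{\mu\to\mu}$. ∎

**Proof of (c):** Take $\rho_0$, $\Sigma$ and $r$ from Appendix D with $p=s$, and let $\mu$ be uniform on $\Sigma$. Fix a nonzero function $\chi\ge0$ on $\mathbb R^{s+1}$, supported in the open ball of radius $R$, that satisfies the Gevrey bounds $\|\partial^\gamma\chi\|_\infty\le C^{|\gamma|+1}(|\gamma|!)^2$. The standard bump function will do.

Let $n:=\lceil m^{1/s}\rceil$ and choose distinct multi-indices $\gamma_1,\dots,\gamma_{m-1}\in\{0,\dots,n-1\}^s\times\{0\}$. Put
$$\varphi_j:=\eta(-\partial)^{\gamma_j}\chi\quad(j<m),\qquad\varphi_m:=-\sum_{j<m}\varphi_j,\qquad\rho_j:=\rho_0+\Big(\sum_i\partial_i^2\varphi_j-r^2\varphi_j\Big)dy.$$
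For $\eta=e^{-Cn\log n}$, these are positive measures. Normalizing them changes their cumulant generating functions only by constants.

Let $L_j$, $\hat\varphi_j$ and $\hat\chi$ denote the Laplace transforms of $\rho_j$, $\varphi_j$ and $\chi$. With $x'$ the projection of $x$ to $\mathbb R^{s+1}$, integration by parts gives
$$L_j(x)=L_0(x)+(\|x'\|^2-r^2)\hat\varphi_j(x'),\qquad\hat\varphi_j(x')=\eta\,x'^{\gamma_j}\hat\chi(x')\quad(j<m).$$
Since $\sum_j\varphi_j=0$, concavity of the logarithm gives $\frac1m\sum_{j=1}^m\log L_j\le\log L_0$, with equality on $\Sigma$. So every point of $\Sigma$ maximizes $\Phi_\lambda$ for $\lambda=(\frac1m,\dots,\frac1m)$. Hence $\mu$ is a barycenter of the references given by Lemma 2.1(b).

On $\Sigma$, the function $L_0$ is constant and $\nabla\log L_0(x)=x$. Therefore
$$T_{\mu\to\nu_j}(x)-x=\frac{2x\,\hat\varphi_j(x)}{L_0(x)}\qquad(x\in\Sigma).$$
Since $\hat\chi$ is positive, we get
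$$\beta^\top A_\mu\beta\ge c\eta^2\int q^2\,d\mu,\qquad q(x):=\sum_{j<m}(\beta_j-\beta_m)x^{\gamma_j}.$$
If $\sum_j\beta_j=0$, the squared coefficients of $q$ sum to $\|\beta\|^2+m\beta_m^2\ge\|\beta\|^2$.

The marginal of $\mu$ on the first $s$ coordinates dominates a multiple of Lebesgue measure on a cube. Expand $q$ in the orthonormal Legendre polynomials of that cube. Those of degree less than $n$ in each variable have monomial coefficients bounded by $e^{Cn}$, so $\int q^2d\mu\ge e^{-Cn}\|\beta\|^2$.

Thus $\beta^\top A_\mu\beta\ge e^{-Cn\log n}\|\beta\|^2$ on a hyperplane, and $\alpha_2(A_\mu)\ge e^{-Cm^{1/s}\log m}$. Finally, $\mathcal L(\mu,\mathcal V)\subset\ker A_\mu$, so $\mathcal L(\mu,\mathcal V)=\{\lambda\}$. As $m$ is arbitrary, $\mathsf m(d,\kappa)=\infty$. ∎
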